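\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{result}[theorem]{Result}

\title{EFX Allocations for Personalized Bi-valued Chores:\\ Multigraphs, Four Agents, and Limited Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EFX allocations of additive chores need not exist when costs take three values, and the case of two values is open.
We study personalized bi-valued instances, in which every agent classifies each chore as small or large and has her own ratio between the two costs.
We prove that an EFX allocation exists in the following three cases:
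(i) the number of agents is arbitrary and each chore is small for at most two agents,
(ii) there are four agents, with no restriction on which chores are small, and
(iii) there are $n$ agents, and in the graph that joins agents who share a small chore, every agent has at most $n/14$ agents within distance two.
In each case the ratios are arbitrary and the allocation can be found in polynomial time.
\end{abstract}

\section{Introduction}
In discrete fair division of chores, a set $M$ of $m$ indivisible tasks has to be divided among a set $N$ of $n$ agents, where agent $i$ has an additive cost function $c_i$.
Envy cannot always be avoided, so one looks for the strongest relaxation of envy-freeness that can be guaranteed.

\paragraph{Envy-freeness up to {\it any} item (EFX) for chores}
EFX was introduced for goods by Caragiannis et al.~\cite{CKM}.
For chores, it asks that an agent envies nobody once an arbitrary chore is removed from her own bundle.
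Kobayashi, Mahara, and Sakamoto~\cite{KMS} proved that an EFX allocation exists if $m\le 2n$, and also if all agents but one order the chores in the same way.
He and Tao~\cite{HT} then showed that for every $n\ge 4$ there is an additive instance with no EFX allocation.
Their instances use only three cost values.
It is therefore a basic question whether two values always suffice for existence.

\paragraph{Bi-valued chores}
An instance is {\it bi-valued} if all costs lie in one set of two values.
It is {\it personalized bi-valued} if each agent has her own two values.
Zhou and Wu~\cite{ZW} proved existence for three bi-valued agents, and Kobayashi et al.~\cite{KMS} extended this to three personalized bi-valued agents.
He and Tao~\cite{HT} proved existence for four agents with a common ratio between the two values.
They insert the chores that are small for three or four agents at the end, and they view the chores that are small for exactly two agents as the edges of a multigraph on four vertices.
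For an arbitrary number of agents, existence is known when the small cost is zero~\cite{TWYZ} and when the common ratio is at most two~\cite{LWZ,HT}.

\subsection{Our Results}
Our main result settles the multigraph case for every number of agents and all personalized ratios.

\begin{result}[Theorem~\ref{thm:graph}]\label{res:1}
A personalized bi-valued instance has an EFX allocation if every chore is small for at most two agents or for at least $n-1$ agents.
Such an allocation can be found in polynomial time.
\end{result}

\begin{result}[Corollary~\ref{cor:four}]\label{res:2}
Every personalized bi-valued instance with four agents has an EFX allocation, which can be found in polynomial time.
\end{result}

\begin{result}[Theorem~\ref{thm:overlap}]\label{res:3}
In a personalized bi-valued instance, join two agents if they share a small chore, ignoring the chores that are small for at least $n-1$ agents.
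If every agent has at most $n/14$ agents (herself included) within distance two, then an EFX allocation exists and can be found in polynomial time.
\end{result}

Result~\ref{res:1} puts no bound on degrees, on edge multiplicities, or on the number of chores that are large for everyone.
It does not extend to three values: in the four-agent counterexample of~\cite{HT}, each chore has the lowest value for at most two agents.

Result~\ref{res:2} follows at once from Result~\ref{res:1}.
It extends the personalized result of~\cite{KMS} from three agents to four, and it removes the common ratio from the existence theorem of~\cite{HT}.
Our proof does not use that theorem.

In Result~\ref{res:3}, a chore may be small for a linear number of agents.
For example, the agents may form departments of size at most $n/14$, where each chore is small only within one department and the pattern inside a department is arbitrary.

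We do not settle the general bi-valued problem.
The first case that remains open has five agents and chores that are small for exactly three of them.

Our approach is to give each chore to an agent for whom it is small, as evenly as possible, and then to equalize the bundle sizes with large chores.
This fails when agents who share their small chores end up with different numbers of large ones.
We repair it by passing a small chore to an unrelated agent, for whom it replaces a large chore.
Such a transfer appears in the example of He and Tao~\cite{HT} in which no EFX allocation is Pareto optimal.
For multigraphs, we find a normal form in which only disjoint pairs of agents need a repair, and these pairs can repair one another.
A single pair is treated separately.

\subsection{Related Work}

\paragraph{EFX for goods}
EFX allocations exist for bi-valued goods~\cite{ABF} and for personalized bi-valued goods~\cite{BMP,JT}, for any number of agents.
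They also exist when the goods are the edges of a graph~\cite{CFKS} or of a multigraph~\cite{AAM}, for additive and more general valuations.
In those models an edge has no value to agents other than its endpoints.
In our model these agents have the large cost, so every chore matters to them.

\paragraph{Other guarantees for chores}
EFX allocations exist when there are two types of chores~\cite{ALRS}, and $2$-EFX allocations exist for all additive costs~\cite{GM}.
For bi-valued chores, an allocation that is Pareto optimal and envy-free up to one item can be computed in polynomial time~\cite{EPS,GMQ}.

\subsection{Organization}
Section~\ref{sec:pre} introduces balanced orientations and the other tools used throughout.
Section~\ref{sec:graph} treats multigraphs and four agents.
Section~\ref{sec:overlap} treats instances with limited overlap.

\section{Preliminaries}\label{sec:pre}
An {\it allocation} $(A_i)_{i\in N}$ is a partition of $M$ into bundles.
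Agent $i$ {\it strongly envies} agent $j$ if $c_i(A_i\setminus e)>c_i(A_j)$ for some $e\in A_i$, where $e$ may have cost zero.
An allocation is {\it EFX} if there is no strong envy.

After scaling, we have $c_i(e)\in\{\varepsilon_i,1\}$ with $0\le\varepsilon_i<1$.
A chore $e$ is {\it small} for $i$ if $c_i(e)=\varepsilon_i$, and {\it large} for $i$ otherwise.
It is {\it consistently large} if it is large for all agents.
For $X\subseteq M$, let $v_i(X)$ and $\ell_i(X)$ be the numbers of chores in $X$ that are small and large for $i$, respectively.
The following test does not depend on $\varepsilon_i$.

\begin{observation}\label{ob:test}
Agent $i$ does not strongly envy agent $j$ if one of the following holds.
\begin{enumerate}
\item[(a)] $|A_i|\le |A_j|+1$ and $\ell_i(A_i)\le \ell_i(A_j)$.
\item[(b)] $|A_i|\le \ell_i(A_j)+1$.
\end{enumerate}
\end{observation}
\begin{proof}
We have $c_i(X)=\varepsilon_i|X|+(1-\varepsilon_i)\ell_i(X)$. Let $e\in A_i$.
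Under (a), $c_i(A_i\setminus e)\le c_i(A_i)-\varepsilon_i\le c_i(A_j)$.
Under (b), $c_i(A_i\setminus e)\le |A_i|-1\le \ell_i(A_j)\le c_i(A_j)$.
\end{proof}

We refer to these conditions as tests (a) and (b).
We also use two results of Kobayashi et al., both valid for all additive costs.

\begin{theorem}[\cite{KMS}]\label{thm:2n}
If $m\le 2n$, then an EFX allocation exists and can be found in polynomial time.
\end{theorem}

\begin{lemma}[\cite{KMS}]\label{lem:insert}
Suppose that an EFX allocation of $M'\subsetneq M$ is given.
Let $e\in M\setminus M'$, and suppose that at least $n-1$ agents $i$ satisfy $c_i(e)\le c_i(e')$ for all $e'\in M'$.
Then an EFX allocation of $M'\cup e$ can be found in polynomial time.
\end{lemma}

By Lemma~\ref{lem:insert}, the chores that are small for at least $n-1$ agents can be removed first and inserted at the end.
We assume from now on that they have been removed, and we write
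\[
m=tn+r,\qquad 0\le r<n .
\]
By Theorem~\ref{thm:2n}, we may assume that $t\ge 2$.

\paragraph{Balanced orientations}
An {\it orientation} is a partition $(R_i)_{i\in N}$ of the chores that are not consistently large, such that every chore in $R_i$ is small for $i$.
We call $i$ the {\it owner} of the chores in $R_i$.
An orientation together with integers $q_i\ge 0$ is {\it balanced} if the following hold.
\begin{enumerate}
\item[(B1)] $|R_i|\in\{q_i,q_i+1\}$ for all $i\in N$.
\item[(B2)] If $v_i(R_j)>0$, then $q_i\ge q_j$.
\end{enumerate}
This is the familiar structure of an optimal semi-matching~\cite{HLLT}.
Similar groupings of agents are used in~\cite{EPS,GMQ}.

\begin{lemma}\label{lem:balanced}
A balanced orientation can be found in polynomial time.
\end{lemma}
\begin{proof}
Start with any orientation, and draw an arc from $i$ to $j$ if $v_i(R_j)>0$.
If there is a path from $i$ to $j$ with $|R_j|\ge |R_i|+2$, let each agent on the path other than $j$ take from her successor a chore that is small for her.
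This decreases $\sum_i|R_i|^2$, so after at most $m^2$ steps there is no such path.
Now let $q_j$ be the minimum of $|R_i|$ over all $i$ from which $j$ is reachable, including $i=j$.
Then (B1) holds because no step applies, and (B2) holds because reachability is transitive.
\end{proof}

Agent $i$ is {\it long} if $|R_i|=q_i+1$ and {\it short} otherwise. We define
\[
W=\{i\in N\mid i\text{ is long and }1\le q_i\le t\},\qquad L=\{i\in N\mid q_i\le 1\}.
\]

\paragraph{Filling}
Each of our constructions fixes a threshold $T\in\{t,t+1\}$.
Agent $i$ is {\it saturated} if $q_i\ge T$.
A chore is {\it neutral} if it is consistently large or its owner is saturated.
By (B2), a neutral chore is large for every unsaturated agent.

We usually prescribe bundle sizes that sum to $m$ and place all non-neutral chores explicitly.
The unoccupied positions in a bundle are its {\it free places}.
To {\it fill} the allocation, we first complete the bundle of each saturated agent $i$ with chores from $R_i$.
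Her prescribed size will always be at most $|R_i|$.
We then put the remaining chores, which are all neutral, into the remaining free places.
If every bundle has size at least $t$, then a saturated agent whose bundle is filled in this way and has size at most $t+1$ passes test (a) toward everyone.

The next lemma applies Theorem~\ref{thm:2n} to the agents in $L$.

\begin{lemma}\label{lem:low}
Let $u$ be an integer with $|W\cap L|\le u\le |L|$.
In polynomial time, we can form bundles for the agents in $L$, of total size $t|L|+u$, that consist of the chores in $\bigcup_{i\in L}R_i$ and free places, with the following properties.
\begin{enumerate}
\item[(i)] Each bundle has size at least $t$ and at least $t-1$ free places.
\item[(ii)] If the free places receive chores that are large for all agents in $L$, then there is no strong envy within $L$, and $c_i(A_i\setminus e)\le t$ for all $i\in L$ and $e\in A_i$.
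\end{enumerate}
\end{lemma}
\begin{proof}
Regard a free place as a chore of cost $1$.
Since $\sum_{i\in L}|R_i|\le |L|+|W\cap L|$, we can add free places to $\bigcup_{i\in L}R_i$ to obtain exactly $|L|+u\le 2|L|$ chores.
Theorem~\ref{thm:2n} gives an EFX allocation $(X_i)_{i\in L}$ of them.

We may assume that no $X_i$ is empty.
Indeed, if one is empty, then $c_i(X_i\setminus e)=0$ for all $i\in L$ and $e\in X_i$.
This remains true when a chore is moved from a bundle of size at least two to an empty bundle.
Now either some $X_j$ is a singleton or all $X_j$ have size two.
In both cases $c_i(X_i\setminus e)\le 1$ for all $i\in L$ and $e\in X_i$.

Let $A_i$ consist of $X_i$ and $t-1$ further free places.
Since $X_i$ contains a cheapest chore of $A_i$ for $i$, both properties follow.
\end{proof}

\section{Existence of EFX for Multigraph Instances}\label{sec:graph}
In this section, we prove the following theorem.

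\begin{theorem}\label{thm:graph}
Suppose that each agent has a personalized bi-valued cost function and that every chore is small for at most two agents or for at least $n-1$ agents.
Then an EFX allocation exists and can be found in polynomial time.
\end{theorem}

For $n\le 4$, the condition on the chores always holds.

\begin{corollary}\label{cor:four}
Every personalized bi-valued instance with at most four agents has an EFX allocation, which can be found in polynomial time.
\end{corollary}

After the reduction in Section~\ref{sec:pre}, every chore is small for at most two agents.
We assume this throughout the section.

Given a balanced orientation, we say that $i$ {\it watches} $j$ if $i\ne j$, $q_i=q_j\ge 1$, and all chores in $R_j$ are small for $i$.
Each agent has at most one watcher.
Two agents who watch each other form a {\it couple}, and an agent in no couple is {\it uncoupled}.
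Couples are pairwise disjoint, and the chores owned by a couple are large for all other agents.
For $i\neq j$, (B1) and (B2) give
\begin{equation}\label{eq:view}
v_i(R_j)\le \max\{q_i,1\}\quad\text{unless $j$ is long and $i$ watches $j$.}
\end{equation}

\paragraph{Overview}
Our algorithm is summarized in Algorithm~\ref{alg:main}.
If we give size $t+1$ to the agents in $W$ and size $t$ to the others, then the sizes sum to $tn+|W|$, whereas we need $tn+r$.
We correct the sum one agent at a time, in an order that respects the watching relation.
Lemma~\ref{lem:normal} ensures that couples are the only obstacle to such an order.
Two or more couples can be corrected by passing chores from each couple to the next.
Lemma~\ref{lem:single} covers the two situations in which one couple would have to be corrected alone.

\begin{algorithm}[htb]
\caption{Case when each chore is small for at most two agents and $t\ge 2$}
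\label{alg:main}
\begin{algorithmic}[1]
\State Compute a balanced orientation as in Lemma~\ref{lem:normal}.
\If{the hypothesis of Lemma~\ref{lem:single} holds}
  \State \Return the allocation given by Lemma~\ref{lem:single}
\ElsIf{$r\le |W|$}
  \State Give size $t+1$ to $r$ agents of $W$, as in Case 1 of the proof of Theorem~\ref{thm:graph}.
\Else
  \State Raise $r-|W|$ agents outside $W$ and apply Lemma~\ref{lem:low}, as in Case 2 of that proof.
\EndIf
\State Pass the surplus chores of each couple to the next couple.
\State \Return the filled allocation
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:normal}
In polynomial time, we can find a balanced orientation with the following properties.
\begin{enumerate}
\item[(N1)] Every couple has a short member.
\item[(N2)] If a long uncoupled agent has a watcher, then the watcher is long and uncoupled.
\item[(N3)] On every directed cycle of the watching relation of length at least three, all agents $i$ have $|R_i|=1$.
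\end{enumerate}
\end{lemma}
\begin{proof}
Start with Lemma~\ref{lem:balanced}, and let $\Phi$ be the sum of $|R_j|$ over all watched agents $j$.
We repeatedly repair the first property that fails.

Suppose that both members of a couple $\{i,j\}$ are long.
Increase $q_i$ and $q_j$ by one.
The orientation stays balanced, because $R_i\cup R_j$ is large for all other agents.
By (B2) for the old values, $i$ and $j$ now watch only each other.
Thus $\Phi$ does not increase, while $\sum_h q_h$ increases.

Suppose that (N1) holds and that a long uncoupled agent $j$ is watched by an agent $i$ who is short or coupled.
If $i$ is long, then she has a short partner, and we first move one chore from $i$ to this partner.
This makes $i$ short and changes neither the watching relation nor $\Phi$.
Since $j$ is uncoupled, $R_i$ contains a chore that is large for $j$.
Move one chore from $R_j$ to $R_i$.
The moved chore is small only for $i$ and $j$, so now nobody watches $i$.
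As $R_j$ has become smaller, $\Phi$ decreases.

Suppose that a cycle violates (N3).
Let all agents on the cycle simultaneously take one chore from their successors.
An agent on the cycle with at least two chores now owns a chore shared with her predecessor and a chore shared with her successor.
These two agents are distinct, so she is no longer watched, and $\Phi$ decreases.

The last two operations preserve (B1).
They preserve (B2) because they move chores only between agents with equal values of $q$.
Since $0\le \Phi\le m$ and $\sum_h q_h\le m$, at most $2m$ operations are performed.
\end{proof}

We fix such an orientation for the rest of the section.

\begin{lemma}\label{lem:single}
Suppose that, for the threshold $T$, there is exactly one unsaturated couple $\{i,j\}$.
Put $q=q_i=q_j$, and suppose that one of the following holds.
\begin{enumerate}
\item[(E1)] $m=nT$ and one of $i,j$ is long.
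\item[(E2)] $m=nT-1$, both $i$ and $j$ are short, and $q\ge 2$.
\end{enumerate}
Then an EFX allocation can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $B=R_i\cup R_j$, and let $V$ be the set of unsaturated agents other than $i$ and $j$.
Note that $1\le q\le T-1$, and that $|B|$ equals $2q+1$ under (E1) and $2q$ under (E2).

\medskip\noindent
{\bf Case 1: $V\neq\emptyset$.}
All agents in $V$ are uncoupled.
Hence (\ref{eq:view}) and (N2) give, for all $g\in V$ and $g'\in V\setminus g$,
\begin{equation}\label{eq:V}
v_i(R_g)\le q,\qquad v_j(R_g)\le q,\qquad v_{g'}(R_g)\le\max\{|R_{g'}|,1\}.
\end{equation}
We claim that some $h\in V$ satisfies the stronger bound
\begin{equation}\label{eq:h}
v_h(R_g)\le\max\{|R_h|-1,1\}\quad\text{for all }g\in V\setminus h .
\end{equation}
Otherwise, each $h\in V$ has a successor $g\in V\setminus h$ with $v_h(R_g)\ge\max\{|R_h|,2\}$, and following successors leads to a cycle.
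Along this cycle, $|R_h|$ never decreases, and $q_h$ never increases by (B2).
Both are therefore constant, and we have a watching cycle whose agents own at least two chores each.
By (N3) it is a couple in $V$, which is a contradiction.

Fix $h$ satisfying (\ref{eq:h}), and name $i$ and $j$ so that $v_i(R_h)\ge v_j(R_h)$.
No chore in $R_h$ is small for both $i$ and $j$.
If $v_j(R_h)>0$, then $|R_h|\le q+1$ by (B2), and so $2v_j(R_h)\le q+1$.
Consequently $v_j(R_h)\le q-1$, except in the following {\it special situation}: $q=1$, and $R_h$ consists of one chore that is small for $i$ and one that is small for $j$.

Assume (E1).
Give all agents size $T$, and put $R_g$ in $A_g$ for each $g\in V$.
Give $q$ chores of $B$ to $i$, another $q$ to $j$, and the last one to $h$.
If $R_h\ne\emptyset$, move one chore $f\in R_h$ from $h$ to $i$, choosing $f$ small for $i$ if possible.
Note that $f$ is large for $j$.
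In the special situation, also move the other chore of $R_h$ to $j$.
No bundle has more than $T$ chores, and we fill the allocation.

Each of $i$ and $j$ has at least $q$ small chores in her own bundle.
By (\ref{eq:V}) and the choice of the moved chores, she has at most $q$ in any other bundle.
So both pass test (a).
Next, we claim that every $g\in V$ satisfies
\[
v_g(A_k)\le\max\{v_g(A_g),1\}\quad\text{for all }k\in N .
\]
For $k\in\{i,j\}$ the left side is at most one, and for saturated $k$ it is zero.
For $k\in V\setminus g$, the claim follows from (\ref{eq:V}) if $g\ne h$ and from (\ref{eq:h}) if $g=h$; in the special situation, the right side of (\ref{eq:h}) is one.
Since all bundles have size $T$, agent $g$ passes test (a) or (b) toward every $k$.
Saturated agents pass test (a), so the allocation is EFX.

Assume (E2).
Add to $B$ an artificial chore that is small exactly for $i$ and $j$.
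Apply the same construction, giving this chore to $j$, and then delete it.
Only $A_j$ changes, and it now has size $T-1$.
The values of $\ell_i$ and $\ell_j$ are unchanged, so $i$ and $j$ still pass test (a), as do the saturated agents.
Since $q\ge 2$, the special situation does not occur.
Thus $\ell_g(A_j)=T-1$ for every $g\in V$, and $g$ passes test (b) toward $j$.

\medskip\noindent
{\bf Case 2: $V=\emptyset$.}
Here every chore outside $B$ is large for $i$ and $j$, and every other agent owns at least $T$ chores.
We do not fix the bundle sizes in advance.
Name $i$ and $j$ so that $\varepsilon_i\le\varepsilon_j$.

For an integer $x\ge 0$, consider a pile consisting of $B$ and $x$ other chores.
Its cost for $j$ is $\gamma(x)=x+\varepsilon_j|B|$.
We divide it by cut-and-choose (cf.~\cite{PR}).
Agent $j$ scans the pile in non-increasing order of cost and adds each chore to the currently cheaper of two parts.
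Agent $i$ takes the part that she prefers, and $j$ takes the other.
For $j$, either part without any one of its chores costs at most as much as the other part.
Hence there is no strong envy between $i$ and $j$, and the costs of the two parts for $j$ differ by at most one.
Let $s(x)$ be the smaller of the two sizes. With a fixed tie-breaking rule, it depends only on $x$.
Since no chore costs more than one,
\begin{equation}\label{eq:size}
s(x)\ge \frac{\gamma(x)-1}{2}.
\end{equation}
After the removal of a chore, each of the two agents has cost at most her cost for either part.
As $c_i\le c_j$ on the pile, this gives
\begin{equation}\label{eq:cost}
c_k(A_k\setminus e)\le\min\Bigl\{s(x),\frac{\gamma(x)}{2}\Bigr\}\quad\text{for }k\in\{i,j\}\text{ and }e\in A_k .
\end{equation}

If $n=2$, we are done by taking the pile to be $M$, so let $n\ge 3$.
Put $y(x)=m-|B|-x$ and $x_0=2T-2q-1\ge 1$.
Under both (E1) and (E2), $y(x_0)=(n-2)T$.
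Let $x\ge x_0$ be the smallest integer with
\[
y(x)\le (n-2)(s(x)+1).
\]
The inequality holds when $y(x)=0$, so $x$ exists and $0\le y(x)\le (n-2)T$.
Give each agent $g\notin\{i,j\}$ either $\lfloor y(x)/(n-2)\rfloor$ or $\lceil y(x)/(n-2)\rceil$ chores of $R_g$, using $y(x)$ chores in total.
The remaining chores form the pile of $i$ and $j$, which we divide as above.

Each agent $g\notin\{i,j\}$ holds at most $s(x)+1$ chores, all small for her, so she passes test (a) toward everyone.
Her chores are large for $i$ and $j$.
It therefore suffices to show that $|A_g|$ is at least the right side of (\ref{eq:cost}).
If $x=x_0$, then the pile has at most $2T$ chores, and $|A_g|=T\ge s(x)$.
If $x>x_0$, then minimality gives $y(x)=y(x-1)-1\ge (n-2)(s(x-1)+1)$.
By (\ref{eq:size}),
\[
|A_g|\ge s(x-1)+1\ge\frac{\gamma(x-1)+1}{2}=\frac{\gamma(x)}{2}.
\]
Thus the allocation is EFX.
At most $m+1$ values of $x$ are tested, and all other steps in both cases take polynomial time.
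\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
We compare $r$ with $|W|$.
In both constructions below, every bundle has size at least $t$ and every saturated agent has size at most $t+1$.
So only unsaturated agents need to be checked.

\medskip\noindent
{\bf Case 1: $r\le |W|$.}
Set $T=t$, and let $P_1,\dots,P_p$ be the unsaturated couples, indexed cyclically.
If $p=1$, $r=0$, and $P_1$ has a long member, then Lemma~\ref{lem:single} applies with (E1).
Assume that this is not the case.

We order $W$ as follows.
The saturated agents come first.
The unsaturated uncoupled agents come next, with each watcher before the agents she watches.
This is possible by (N3), because these agents own at least two chores each.
The long members of $P_1,\dots,P_p$ come last.
Give size $t+1$ to the last $r$ agents of $W$ and size $t$ to all other agents in $N$.

Each unsaturated agent $i$ receives $R_i$, with one modification.
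If the long member of $P_k$ has size $t$, then she passes one of her chores to a short member of $P_{k+1}$, who exists by (N1).
By our assumption, this happens only if $p\ge 2$.
Each unsaturated agent $i$ now has at most $q_i+1\le t$ chores, and we fill the allocation.

An agent $i$ with $q_i=0$ has size $t$, and all passed chores are large for her.
By (\ref{eq:view}), each other bundle contains at most one chore that is small for her, so she passes test (b).

Now let $1\le q_i\le t-1$.
Call an unsaturated agent in $W$ {\it reduced} if she is uncoupled and has size $t$.
Then $\ell_i(A_i)=t-q_i-1$ if $i$ is reduced, and $\ell_i(A_i)=t-q_i$ otherwise.
So $i$ passes test (a) toward every $j$ with $v_i(A_j)\le q_i$.
This includes any $j$ who has received a passed chore that is small for $i$: such a $j$ lies in a couple not containing $i$, and so $v_i(A_j)=1$.

It remains to consider $j\neq i$ with $v_i(A_j)>q_i$.
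By (\ref{eq:view}), agent $j$ is long, is watched by $i$, and holds all of $R_j$, and $v_i(A_j)=q_i+1$.
If $j$ has size $t+1$, then $\ell_i(A_j)=t-q_i$.
If $j$ has size $t$, then she is reduced.
By (N2), agent $i$ is then long and uncoupled.
She precedes $j$ in the order, so she is reduced too, and $\ell_i(A_j)=t-q_i-1=\ell_i(A_i)$.
In both cases $i$ passes test (a).

\medskip\noindent
{\bf Case 2: $r>|W|$.}
Set $T=t+1$.
Call $i$ a {\it middle} agent if $2\le q_i\le t$, so that every agent is in $L$, middle, or saturated.
Let $P_1,\dots,P_p$ be the middle couples, indexed cyclically.

We order $N\setminus W$ as follows.
The agents who are not middle come first.
The uncoupled middle agents come next, with each watcher after the agents she watches.
This is again possible by (N3).
The short members of $P_1,\dots,P_p$ come last.
The first $r-|W|$ agents in this order are {\it raised}.
Since $r<n$, the last agent is not raised.

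Suppose that $p=1$ and a member of $P_1$ is raised.
Then both members are short and $r=n-1$.
If $L\subseteq W$, then $L$ contains no couple by (N1), and Lemma~\ref{lem:single} applies with (E2).
Otherwise, we change our choice and raise all agents of $N\setminus W$ except one agent of $L\setminus W$.
We may therefore assume the following.
\begin{quote}
If some member of a middle couple is raised, then all short uncoupled middle agents are raised.
If in addition $p=1$, then both members of $P_1$ are raised.
\end{quote}

Let $H$ consist of $W$ and the raised agents, so that $|H|=r$.
Form the bundles of $L$ by Lemma~\ref{lem:low} with $u=|H\cap L|$.
An agent outside $L$ gets size $t+1$ if she is in $H$, and size $t$ otherwise.
Each middle agent $i$ receives $R_i$, with one modification.
If some member of a middle couple is raised, then we {\it adjust} all middle couples: every member who is not raised gives up one chore.
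The at most two chores given up by $P_k$ are passed to distinct members of $P_{k+1}$.
Chores are passed only if $p\ge 2$.

Call a middle agent {\it high} if she is raised or belongs to an adjusted couple.
For a middle agent $i$, the number of positions in her bundle that are not occupied by chores of $R_i$ is
\begin{equation}\label{eq:places}
t+1-q_i\ \text{ if $i$ is high},\qquad t-q_i\ \text{ otherwise}.
\end{equation}
Since $t+1-q_i\ge 1$, the passed chores fit.
We fill the allocation.

For an agent in $L$, every bundle outside $L$ consists of at least $t$ chores, all large by (B2).
By Lemma~\ref{lem:low}, she strongly envies nobody.

Now let $i$ be a middle agent.
Then $\ell_i(A_i)$ is given by (\ref{eq:places}) and is at most $t-1$.
We show that $\ell_i(A_j)\ge\ell_i(A_i)$ for every $j\ne i$, so that test (a) applies.
We have $\ell_i(A_j)\ge t-1$ if $j\in L$ or $j$ is saturated.
The same holds if $j$ has received a passed chore that is small for $i$, because then $v_i(A_j)=1$.
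In the remaining case, $j$ is a middle agent and all chores in $A_j\setminus R_j$ are large for $i$.
If $q_j>q_i$, then $\ell_i(A_j)=|A_j|\ge t$ by (B2).
If $q_j\le q_i$, then (\ref{eq:places}) gives the desired inequality unless $q_j=q_i$, agent $i$ is high, and agent $j$ is not.
In that case $j$ holds all of $R_j$, so it suffices to show that $i$ does not watch $j$.

Suppose that she does.
Then $j$ is uncoupled, since the two members of a middle couple are either both high or both not high.
If $j$ is long, then $i$ is long and uncoupled by (N2), and hence not high.
If $j$ is short and $i$ is uncoupled, then $i$ is raised and $j$ precedes her, so $j$ is raised.
If $j$ is short and $i$ is coupled, then $j$ is raised by the assumption displayed above.
Each alternative is a contradiction.

\medskip
Hence the allocation is EFX in both cases.
Apart from Lemmas~\ref{lem:insert}, \ref{lem:low}, \ref{lem:normal}, and~\ref{lem:single}, the construction needs only topological sorting and filling, so it takes polynomial time.
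\end{proof}

\section{When the Overlap between Agents Is Limited}\label{sec:overlap}
We now allow a chore to be small for many agents.
Delete the chores that are small for at least $n-1$ agents, and join two agents if some remaining chore is small for both.
Two agents are {\it near} each other if their distance in this graph is at most two.
In particular, every agent is near herself.

\begin{theorem}\label{thm:overlap}
Suppose that each agent has a personalized bi-valued cost function and is near at most $D$ agents, where $n\ge 14D$.
Then an EFX allocation exists and can be found in polynomial time.
\end{theorem}

Take any balanced orientation.
We call two owned chores {\it near} if their owners are near, and {\it far} otherwise.
If a chore is small for an agent, then she is its owner or is adjacent to its owner.
Hence
\begin{equation}\label{eq:far}
\text{two far chores are never both small for the same agent.}
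\end{equation}
The idea is to let every agent give up her surplus chore and to move these chores far away by a matching.
We use the following consequence of Hall's theorem: a bipartite graph with $k$ vertices on each side has a perfect matching if the minimum degrees of the two sides sum to at least $k$.

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
We may assume that $D$ is an integer.
We first choose the sizes, a set of {\it regular} agents, and a number $p_i$ for each regular agent $i$.
\begin{itemize}
\item If $r\le |W|$, set $T=t$.
Give size $t+1$ to any $r$ agents of $W$ and size $t$ to all others.
Agent $i$ is regular if $1\le q_i\le t-1$, and then $p_i=q_i$.
Each agent $i$ with $q_i=0$ receives $R_i$.
\item If $r>|W|$, set $T=t+1$, and choose $H$ with $W\subseteq H\subseteq N$ and $|H|=r$.
Form the bundles of $L$ by Lemma~\ref{lem:low} with $u=|H\cap L|$.
An agent outside $L$ gets size $t+1$ if she is in $H$, and size $t$ otherwise.
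Agent $i$ is regular if $2\le q_i\le t$, and then $p_i=q_i-1$.
\end{itemize}
In both cases $1\le p_i\le t-1$.
A regular agent $i$ receives $p_i$ chores of $R_i$ if her size is $t$, and $p_i+1$ if her size is $t+1$.
This leaves her $t-p_i$ free places.
At most one chore of $R_i$ is left over, and we call it a {\it surplus} chore.
The chores placed in a bundle so far form its {\it core}.
Every unsaturated agent has a free place.

We will complete the allocation so that the following condition holds.
\begin{quote}
($*$) Each bundle contains at most one surplus chore.
A surplus chore in the bundle of an unsaturated agent is far from all chores in its core.
\end{quote}
All chores other than core and surplus chores are neutral.

We first show that under ($*$), no unsaturated agent strongly envies anyone.
If such an agent is not regular, then all surplus chores are large for her by (B2).
When $r\le|W|$, she passes test (b) by (B1) and (B2).
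When $r>|W|$, Lemma~\ref{lem:low} applies, since every bundle outside $L$ costs her at least $t$.

A regular agent $i$ has $\ell_i(A_i)\le t-p_i\le t-1$, so it suffices to show that $\ell_i(A_j)\ge t-p_i$ for all $j\neq i$.
If $A_j$ contains a surplus chore that is small for $i$, then $v_i(A_j)=1$ by ($*$) and (\ref{eq:far}), and we are done.
Otherwise, only core chores of $A_j$ can be small for $i$, and we may assume that one of them is.
If $j$ is regular, then $p_j\le p_i$ by (B2), and $\ell_i(A_j)\ge t-p_j\ge t-p_i$.
If $j$ is not regular, then $A_j$ has at least $t-1$ chores outside its core.
So $i$ passes test (a).

It remains to achieve ($*$) and to satisfy the saturated agents.

\medskip\noindent
{\bf Case 1: There are at least $2D$ regular agents.}
By Hall's theorem, there is a permutation $\pi$ of the regular agents such that $\pi(i)$ is never near $i$.
Give the surplus chore of $i$, if any, to $\pi(i)$, and fill the allocation.
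The saturated agents pass test (a).

\medskip\noindent
{\bf Case 2: There are fewer than $2D$ regular agents and at least $4D$ unsaturated agents.}
We place the surplus chores one at a time with unsaturated agents.
The core chores of one owner lie in at most two bundles, so at most $2D$ bundles have a core chore near the current surplus chore.
Fewer than $2D$ bundles already hold a surplus chore.
Hence a suitable bundle exists.
We then fill the allocation, and the saturated agents pass test (a).

\medskip\noindent
{\bf Case 3: There are fewer than $2D$ regular agents and fewer than $4D$ unsaturated agents.}
Let $S$ be the set of saturated agents, so that $|S|>10D$.
Put chores of $R_i$ into all but one place of the bundle of each $i\in S$.
Since her size is at most $|R_i|$, we can mark one further chore of $R_i$ as her {\it token}.

We make sure that the bundle of each unsaturated agent contains two far chores.
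If its core is nonempty, add a token that is far from one fixed core chore.
If its core is empty, it has at least $t\ge 2$ free places, and we add two tokens that are far from each other.
Fewer than $8D$ tokens are used, and at most $D$ tokens are near a given chore, so these choices are possible.

At least $|S|$ free places remain, and hence at least $|S|$ unplaced chores.
Choose a set $F$ of $|S|$ unplaced chores that contains all surplus chores and, subject to this, as many tokens as possible.
The number of non-tokens in $F$ is at most the larger of the number of surplus chores and the number of used tokens, so it is less than $8D$.
Join $e\in F$ to $i\in S$ unless $e$ has an owner near $i$.
Each chore has at most $D$ non-neighbors, and each agent has at most $D+8D$.
Since $|S|>10D$, there is a perfect matching.
Give each agent in $S$ her matched chore, and put the remaining chores, which are neutral, into the remaining free places.

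Condition ($*$) holds.
Moreover, every bundle contains a consistently large chore or two far chores.
By (\ref{eq:far}), $\ell_i(A_j)\ge 1$ for all $i,j\in N$.
Since $\ell_i(A_i)\le 1$ for $i\in S$, the saturated agents pass test (a).

\medskip
In all cases the allocation is EFX.
Besides the lemmas of Section~\ref{sec:pre}, we used only greedy choices and bipartite matching, so the running time is polynomial.
\end{proof}

\end{document}
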